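# Openness, Exact Second-Order Chain Rules, and Full Stability in Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the role of topological openness in the second-order calculus of compositions $\theta\circ h$ with convex $\theta$ and $\mathcal C^2$ inner mapping $h$. Under the second-order qualification condition (SOQC) we compute the partial second-order subdifferential of $\theta\circ h$ exactly. It depends on $h$ only through its derivatives up to order two at the reference point and the germ of its image. When the partial Jacobian of $h$ is nonzero, the classical chain rule holds for all convex $\theta$ satisfying SOQC if and only if $h$ is open. It holds for all piecewise linear-quadratic ones if and only if $h$ is *tangentially open*, a strictly weaker property. In the same setting, these two properties decide whether full stability always implies strong regularity of the KKT system. For piecewise linear-quadratic $\theta$ and tangentially open $h$, the first-order qualification condition alone makes uniform second-order growth equivalent to the strong second-order condition at all multipliers. This characterizes tilt stability in nonlinear programs that satisfy the Mangasarian–Fromovitz condition and have a tangentially open mapping of active constraints.

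**Key words.** variational analysis, second-order subdifferentials, chain rules, open mappings, full stability, tilt stability, strong regularity, amenability

**AMS subject classifications.** 49J52, 90C30, 90C31

## 1. Introduction

Full stability of local minimizers, introduced by Levy, Poliquin, and Rockafellar [10] as an extension of tilt stability [18], is characterized by a partial second-order subdifferential of the objective. Applying this characterization to a structured problem requires a chain rule that holds as an equality.

Consider $\psi(x,w)=\theta(h(x,w))$ with $\theta$ convex and $h$ of class $\mathcal C^2$. Write $s=(x,w)$, fix $\bar s=(\bar x,\bar w)$, and put
$$\bar z:=h(\bar s),\qquad J:=\nabla_xh(\bar s),\qquad A:=\nabla h(\bar s).$$
For $\bar y\in\partial\theta(\bar z)$ and $\bar v=J^*\bar y$, the rule in question is
$$\widetilde\partial^2_x\psi(\bar s,\bar v)(u)=\mathcal Hu+A^*\partial^2\theta(\bar z,\bar y)(Ju),\qquad \mathcal Hu:=\nabla_s\langle\bar y,\nabla_xh(s)u\rangle\big|_{s=\bar s}.\tag{1.1}$$
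The inclusion "$\subset$" holds [14] under the *second-order qualification condition* (SOQC)
$$\partial^2\theta(\bar z,\bar y)(0)\cap\ker J^*=\{0\}.\tag{1.2}$$

Mordukhovich, Rockafellar, and Sarabi [15], building on [14], have equality in three cases. In the first, $J$ is surjective. In the second, $\theta$ is piecewise linear and SOQC holds. In the third [15, Theorem 4.2],
$$\theta(z)=\sup_{p\in P}\big\{\langle p,z\rangle-\tfrac12\langle p,Qp\rangle\big\}\tag{1.3}$$
with $P$ polyhedral and $Q$ positive-definite, and $h$ is *open* at $\bar s$.

The last hypothesis is topological, and derivatives do not always detect it. Some hypothesis of this kind is needed. Take
$$\theta(z)=\tfrac12(z_1-z_2)_+^2+\tfrac12(-z_1-z_2)_+^2,$$
which has the form (1.3). For $k\ge2$, the origin is a tilt-stable minimizer of $x_2^2+\theta(x_1,-x_2^k)$ exactly when $k$ is even, although the data agree to second order for all $k\ge3$.

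We therefore ask: *which inner mappings make* (1.1) *true, and what replaces it for the others?* The answers are as follows.

- Under SOQC there is an exact formula for every convex $\theta$ and every $h$. Beyond two derivatives, it involves $h$ only through the germ of its image. For piecewise linear-quadratic (PLQ) functions $\theta$ it is a finite union.
- Let $J\ne0$. Then (1.1) holds for all convex $\theta$ satisfying SOQC if and only if $h$ is open. It holds for all PLQ ones if and only if $h$ is *tangentially open*, meaning that its image approaches $\bar z$ from every direction. The same conditions are necessary and sufficient for full stability to imply strong regularity throughout the respective class.
- For PLQ functions $\theta$, SOQC can be weakened to the first-order qualification condition. Tangential openness then makes uniform second-order growth equivalent to the strong second-order condition at all multipliers, and for $J\neq0$ it is necessary for this to hold throughout the class. An example shows that this result does not extend to all convex $\theta$, even for open $h$.

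At first order, openness appears as a sufficient condition for equality in Clarke's chain rule [4, Theorem 2.3.10]. At second order, the results for reducible constraint sets [12] and piecewise linear functions [16] rest on reduction to the surjective case. The recent papers [1, 8, 17] treat much more general outer functions, mainly under canonical perturbations $h(x)+w$, for which $A$ is automatically surjective.

For degenerate nonlinear programs, the strong second-order condition is sufficient but not necessary for tilt stability; see [7, 13], and [2] for related phenomena. Gfrerer and Mordukhovich [7] characterize tilt stability under assumptions such as constant rank or 2-regularity. Tangential openness requires neither.

Section 2 collects the tools, and section 3 proves the general formula. Section 4 derives (1.1) from the two openness properties. Section 5 gives the converses and the consequences for full stability. Section 6 removes SOQC. Our notation follows [11, 20].

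## 2. Tools of variational analysis

Throughout, $\theta\colon\mathbb R^m\to(-\infty,\infty]$ is proper, l.s.c., and convex, $h\colon\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ is $\mathcal C^2$ around $\bar s$, and $\bar z\in\operatorname{dom}\theta$. We allow $d=0$ and write $\Omega:=\operatorname{gph}\partial\theta$.

For a locally closed set $\Theta$, a point $a\in\Theta$, and $\varepsilon\ge0$, the set $\widehat N_\varepsilon(a;\Theta)$ consists of the vectors $\nu$ with
$$\limsup_{a'\to a,\ a'\in\Theta}\frac{\langle\nu,a'-a\rangle}{\|a'-a\|}\le\varepsilon,$$
and $\widehat N:=\widehat N_0$. By [11, Theorem 1.6], the limiting normal cone satisfies
$$\nu\in N(\bar a;\Theta)\iff \nu\in\widehat N_{\varepsilon_k}(a_k;\Theta)\ \text{ for some } a_k\to\bar a \text{ in }\Theta,\ \varepsilon_k\downarrow0.\tag{2.1}$$
The coderivative of a mapping $F$ is $D^*F(a,b)(r):=\{p\mid(p,-r)\in N((a,b);\operatorname{gph}F)\}$. The second-order subdifferentials in (1.1) are $\partial^2\theta:=D^*\partial\theta$ and $\widetilde\partial_x^2\psi:=D^*\partial_x\psi$.

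The first-order, or *basic*, qualification condition (BCQ) is
$$N(\bar z;\operatorname{dom}\theta)\cap\ker J^*=\{0\}.$$
It gives $\partial_x\psi(s)=\nabla_xh(s)^*\partial\theta(h(s))$ for $s$ near $\bar s$ [20, Theorem 10.6]. A *multiplier* for $(s,v)$ is a vector $y\in\partial\theta(h(s))$ with $\nabla_xh(s)^*y=v$. If $(s_k,v_k)\to(\bar s,\bar v)$, then any corresponding multipliers are bounded, since otherwise a normalized limit would violate BCQ. Their cluster points are multipliers for $(\bar s,\bar v)$.

Given a $\mathcal C^2$ function $\varphi_0$, consider the problems
$$\mathcal P(w,v):\quad\text{minimize }\ \varphi(x,w)-\langle v,x\rangle\ \text{ over } x,\qquad\varphi:=\varphi_0+\theta\circ h.$$
In this context $\bar v$ denotes an element of $\partial_x\varphi(\bar s)$, and we put
$$L(s,y):=\varphi_0(s)+\langle y,h(s)\rangle,\qquad H_y:=\nabla^2_{xx}L(\bar s,y),$$
$$\Lambda:=\{y\in\partial\theta(\bar z)\mid\nabla_xL(\bar s,y)=\bar v\}.$$
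A *parameterization* is any $\mathcal C^2$ family of data, with any finite-dimensional parameter, that reduces to $(\varphi_0,h)(\cdot,\bar w)$ at the nominal parameter. The *canonical* one is $\big(\varphi_0(x,\bar w),\,h(x,\bar w)+b\big)$.

The point $\bar x$ is *fully stable* if, over some ball around $\bar x$, the minimizer of $\mathcal P(w,v)$ is unique, equals $\bar x$ at $(\bar w,\bar v)$, and is Lipschitz continuous around $(\bar w,\bar v)$ together with the optimal value. For $d=0$ this is *tilt stability*.

We use the *uniform second-order growth condition* (USOGC) in the form of [3, Definition 5.16]. It asks for $\gamma>0$ such that
$$\varphi(x',w)\ge\varphi(x,w)+\langle v,x'-x\rangle+\gamma\|x'-x\|^2$$
whenever $v\in\partial_x\varphi(x,w)$ and $(x',x,w,v)$ is near $(\bar x,\bar x,\bar w,\bar v)$.

The next statement combines [10, Proposition 2.2 and Theorem 2.3], [15, Theorems 3.4 and 3.7], and [6, Theorem 3.3].

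**Theorem 2.1** (known characterizations of full stability). *Under BCQ the following are equivalent:*

(a) *$\bar x$ is fully stable.*

(b) *$\bar x$ is a local minimizer of $\mathcal P(\bar w,\bar v)$, and $(w,v)\mapsto\{x\mid v\in\partial_x\varphi(x,w)\}$ has a single-valued Lipschitzian localization around $(\bar w,\bar v,\bar x)$.*

(c) *We have*
$$(0,p')\in\widetilde\partial_x^2\varphi(\bar s,\bar v)(0)\ \Longrightarrow\ p'=0,\tag{2.2}$$
$$(p,p')\in\widetilde\partial_x^2\varphi(\bar s,\bar v)(u),\ u\ne0\ \Longrightarrow\ \langle p,u\rangle>0.\tag{2.3}$$

*These properties imply USOGC, and for $d=0$ they are equivalent to it.*

When $\theta$ is PLQ, we use the following facts from [20, 10.21, 12.30, 13.9, 13.40]. The function $\theta$ is continuous and subdifferentiable on its polyhedral domain, and $\Omega$ is a finite union of polyhedra. For $(z,y)\in\Omega$, the function $\chi_{z,y}:=\frac12d^2\theta(z|y)$ is convex, PLQ, and positively homogeneous of degree two. Moreover,
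$$\Omega\ \text{ coincides near }(z,y)\text{ with }\ (z,y)+\operatorname{gph}\partial\chi_{z,y}.\tag{2.4}$$
In particular, only finitely many functions $\chi_{z,y}$ occur.

For general convex $\theta$, define
$$\Gamma:=\{(s,y)\mid y\in\partial\theta(h(s))\},\qquad\Gamma_z:=\{(\sigma,y)\mid y\in\partial\theta(z+A\sigma)\}.$$
Lipschitzian behavior of multipliers under SOQC is known; compare [1, 8]. We include a proof of the version needed here.

**Lemma 2.2** (consequences of SOQC). *Let $\bar y\in\partial\theta(\bar z)$ satisfy SOQC.*

(i) *There is $\ell>0$ such that, for all $(z,y),(z',y')\in\Omega$ near $(\bar z,\bar y)$,*
$$\|y-y'\|\le\ell\big(\|z-z'\|+\|J^*(y-y')\|\big).$$

(ii) *BCQ holds, and multipliers are unique for $(s,v)\in\operatorname{gph}\partial_x\psi$ near $(\bar s,J^*\bar y)$. The mapping $\Psi(s,y):=(s,\nabla_xh(s)^*y)$ is a bi-Lipschitzian homeomorphism from a neighborhood of $(\bar s,\bar y)$ in $\Gamma$ onto a neighborhood of $(\bar s,J^*\bar y)$ in $\operatorname{gph}\partial_x\psi$.*

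(iii) *There is $\kappa>0$ such that, for $(s,\sigma,z,y)$ near $(\bar s,0,\bar z,\bar y)$,*
$$\operatorname{dist}((s,y);\Gamma)\le\kappa\operatorname{dist}((h(s),y);\Omega),$$
$$\operatorname{dist}((\sigma,y);\Gamma_z)\le\kappa\operatorname{dist}((z+A\sigma,y);\Omega).$$

*Proof.* Let $S$ be the monotone mapping with graph $\{(z+JJ^*y,y)\mid(z,y)\in\Omega\}$. If $q\in D^*S(\bar z+JJ^*\bar y,\bar y)(0)$, then $q\in\partial^2\theta(\bar z,\bar y)(-JJ^*q)$. Coderivatives of maximal monotone mappings are positive-semidefinite [18, Theorem 2.1], so $J^*q=0$. Then $q=0$ by SOQC. Thus $S$ has the Aubin property [20, Theorem 9.40]. Being monotone, it is locally single-valued and Lipschitzian [5, Theorem 3G.5]. This proves (i).

By (i), $\bar y$ is isolated in the convex set of multipliers for $(\bar s,J^*\bar y)$, so it is the only one. BCQ follows, because $N(\bar z;\operatorname{dom}\theta)$ is the recession cone of $\partial\theta(\bar z)$. Hence all multipliers for nearby $(s,v)$ are close to $\bar y$. If $\Psi(s,y)=(s,v)$ and $\Psi(s',y')=(s',v')$, then
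$$J^*(y-y')=v-v'-(\nabla_xh(s)-\nabla_xh(s'))^*y'-(\nabla_xh(s)-J)^*(y-y').$$
Insert this into (i) and absorb the last term to obtain (ii).

Finally, $\ker A^*\subset\ker J^*$. So SOQC gives the qualification condition for metric regularity [20, Example 9.44] of both systems $(h(s),y)\in\Omega$ and $(\bar z+A\sigma,y)\in\Omega$. This yields (iii). ∎

## 3. An exact chain rule for arbitrary inner mappings

Say that $z_k\to\bar z$ *along $h$* if there are $s_k\to\bar s$ with $z_k=h(s_k)$ for large $k$. This notion depends only on the *image germ* of $h$, that is, on the filter generated by the sets $h(U)$ with $U$ a neighborhood of $\bar s$.

Let $\mathcal D_h(r)$ be the set of $p\in\mathbb R^{n+d}$ for which there are $z_k\to\bar z$ along $h$, $y_k\to\bar y$ with $y_k\in\partial\theta(z_k)$, and $\varepsilon_k\downarrow0$ such that
$$(p,-r)\in\widehat N_{\varepsilon_k}\big((0,y_k);\Gamma_{z_k}\big).$$
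The mapping $h$ enters this definition only through $A$ and its image germ.

**Theorem 3.1** (exact second-order chain rule). *Let $\bar y\in\partial\theta(\bar z)$ satisfy SOQC, and let $\bar v=J^*\bar y$. Then for all $u\in\mathbb R^n$,*
$$\widetilde\partial^2_x\psi(\bar s,\bar v)(u)=\mathcal Hu+D^*(\partial\theta\circ h)(\bar s,\bar y)(Ju)=\mathcal Hu+\mathcal D_h(Ju).\tag{3.1}$$

*Proof.* Put $\bar a=(\bar s,\bar y)$ and fix a vector $\nu$. As $a,a'\to\bar a$ in $\Gamma$,
$$\langle\nu,\Psi(a')-\Psi(a)\rangle=\langle\nabla\Psi(\bar a)^*\nu,a'-a\rangle+o(\|a'-a\|).$$
By Lemma 2.2(ii), $\|\Psi(a')-\Psi(a)\|$ and $\|a'-a\|$ are comparable. Hence (2.1) gives
$$\nu\in N((\bar s,\bar v);\operatorname{gph}\partial_x\psi)\iff\nabla\Psi(\bar a)^*\nu\in N(\bar a;\Gamma).$$
For $\nu=(p,-u)$ we have $\nabla\Psi(\bar a)^*\nu=(p-\mathcal Hu,-Ju)$. This proves the first equality.

For the second we use an elementary observation. Suppose that closed sets $\Theta,\Theta'$ share a point $a$, and that $\operatorname{dist}(b;\Theta')\le\delta\|b-a\|$ for all $b\in\Theta$ near $a$. Replacing $b$ by a nearest point of $\Theta'$ shows that
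$$\nu\in\widehat N_\varepsilon(a;\Theta')\ \Longrightarrow\ \nu\in\widehat N_{\varepsilon(1+\delta)+\delta\|\nu\|}(a;\Theta).\tag{3.2}$$

Now let $a_k=(s_k,y_k)\to\bar a$ in $\Gamma$, and put $z_k=h(s_k)$. For $\sigma$ sufficiently small, depending on $k$,
$$\|h(s_k+\sigma)-z_k-A\sigma\|\le\big(\|\nabla h(s_k)-A\|+1/k\big)\|\sigma\|.$$
By Lemma 2.2(iii), the sets $\Gamma$ and $(s_k,0)+\Gamma_{z_k}$ satisfy the hypothesis of (3.2) at $a_k$, in both orders, with constants $\delta_k\to0$. Therefore (2.1) yields $(p,-r)\in N(\bar a;\Gamma)$ if and only if $p\in\mathcal D_h(r)$. ∎

The next result shows that the image germ cannot be replaced by any coarser information. Its proof uses a construction that will recur.

Fix $\beta\in\mathcal C^\infty(\mathbb R^m)$ supported in the open unit ball, with $\|\nabla^2\beta\|\le1$ and $\nabla^2\beta(0)=-cI$ for some $c\in(0,1]$. Given pairwise disjoint closed balls $\mathbb B_{\rho_k}(z_k)$ that avoid $\bar z$, with $z_k\to\bar z$, put
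$$\theta(z):=\tfrac12\|z-\bar z\|^2+\sum_k\rho_k^2\,\beta\big((z-z_k)/\rho_k\big).\tag{3.3}$$
This function is convex with Lipschitzian gradient, so SOQC holds at $\bar y=\nabla\theta(\bar z)=0$. It is smooth near each $z_k$, and $\nabla^2\theta(z_k)=(1-c)I$.

**Corollary 3.2** (second-order subdifferentials determine the image germ). *Let $h_1,h_2$ have the same value and the same first and second derivatives at $\bar s$, with $J\ne0$. The following are equivalent:*

(a) *For every neighborhood $U$ of $\bar s$ there is a neighborhood $U'$ of $\bar s$ with $h_1(U')\subset h_2(U)$.*

(b) *For all convex $\theta$ and $\bar y$ satisfying SOQC, and all $u$,*
$$\widetilde\partial_x^2(\theta\circ h_1)(\bar s,J^*\bar y)(u)\subset\widetilde\partial_x^2(\theta\circ h_2)(\bar s,J^*\bar y)(u).$$

*Proof.* Under (a), convergence along $h_1$ implies convergence along $h_2$. So (b) follows from (3.1).

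If (a) fails, there are a compact neighborhood $U$ of $\bar s$ and points $s_k\to\bar s$ with $z_k:=h_1(s_k)\notin h_2(U)$. Pass to a subsequence and form (3.3) with balls that miss the compact set $h_2(U)$. On $U$ we have $\theta\circ h_2=\frac12\|h_2-\bar z\|^2$, so the right side in (b) is $\{A^*Ju\}$. On the other hand, $\theta\circ h_1$ is $\mathcal C^2$ near each $s_k$, and its Hessians at $s_k$ converge to $(1-c)A^*A$. So the left side contains $(1-c)A^*Ju$, which differs from $A^*Ju$ when $Ju\ne0$. ∎

For PLQ $\theta$, let $\mathcal X(h)$ be the finite set of functions $\chi$ such that $\chi=\chi_{h(s_k),y_k}$ for all $k$ along some sequence $(s_k,y_k)\to(\bar s,\bar y)$ in $\Gamma$.

**Corollary 3.3** (finite formula for fully amenable compositions). *If $\theta$ is PLQ and SOQC holds, then*
$$\widetilde\partial^2_x\psi(\bar s,\bar v)(u)=\mathcal Hu+\bigcup_{\chi\in\mathcal X(h)}\big\{p\ \big|\ \langle p,\sigma\rangle\le\langle Ju,\eta\rangle\ \text{ whenever }\eta\in\partial\chi(A\sigma)\big\}.$$

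*Proof.* In the definition of $\mathcal D_h$, pass to a subsequence on which $\chi_{z_k,y_k}$ is a fixed function $\chi$. By (2.4), $\Gamma_{z_k}$ coincides near $(0,y_k)$ with a translate of the cone $\{(\sigma,\eta)\mid\eta\in\partial\chi(A\sigma)\}$. A vector is an $\varepsilon_k$-normal to this cone at its vertex for all $k$ exactly when it belongs to the polar cone. ∎

## 4. Openness and the classical chain rule

Recall that $h$ is open at $\bar s$ if $h(U)$ is a neighborhood of $\bar z$ for every neighborhood $U$ of $\bar s$. Equivalently, every sequence converging to $\bar z$ does so along $h$.

**Definition 4.1** (tangential openness). *The mapping $h$ is* tangentially open *at $\bar s$ if the closed cone*
$$T_h:=\Big\{\lim_k\frac{h(s_k)-\bar z}{t_k}\ \Big|\ s_k\to\bar s,\ t_k\downarrow0\Big\}$$
*equals $\mathbb R^m$.*

No rate is imposed on $s_k\to\bar s$, so $T_h$ may be much larger than $\operatorname{rge}A$. Open mappings are tangentially open, but the converse fails. The image of $(x_1,x_2x_3^2,x_3^3)$ misses $(0,t,0)$ for $t\neq0$, while its cone $T_h$ at the origin contains every $\zeta$ with $\zeta_3\ne0$.

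**Theorem 4.2** (exactness under openness). *Let $\bar y\in\partial\theta(\bar z)$ satisfy SOQC. Then "$\subset$" holds in* (1.1). *Equality holds in each of the following cases:*

(i) *$h$ is open at $\bar s$;*

(ii) *$\theta$ is PLQ and $h$ is tangentially open at $\bar s$.*

*Proof.* By Theorem 3.1, we must compare $N((\bar s,\bar y);\Gamma)$ with
$$\{(A^*q,-r)\mid(q,-r)\in N((\bar z,\bar y);\Omega)\}.$$
The set $\Gamma$ is the inverse image of $\Omega$ under $(s,y)\mapsto(h(s),y)$. So the first cone lies in the second by SOQC and [20, Theorem 6.14].

To verify equality in case (i), write $(q,-r)$ as a limit of vectors $(q_k,-r_k)\in\widehat N((z_k,y_k);\Omega)$, with $(z_k,y_k)\to(\bar z,\bar y)$. Choose $s_k\to\bar s$ with $h(s_k)=z_k$. Then $(\nabla h(s_k)^*q_k,-r_k)\in\widehat N((s_k,y_k);\Gamma)$, and we pass to the limit.

In case (ii), $\Omega$ coincides near $(\bar z,\bar y)$ with $(\bar z,\bar y)+T$ for a closed cone $T$. Since limiting normal cones are closed, it suffices to treat $(q,-r)\in\widehat N((\zeta,\bar\eta);T)$ for an arbitrary point $(\zeta,\bar\eta)\in T$. Choose $s_k\to\bar s$ and $t_k\downarrow0$ with $(h(s_k)-\bar z)/t_k\to\zeta$. Then
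$$\frac{h(s_k+t_k\sigma)-\bar z}{t_k}\to\zeta+A\sigma\quad\text{uniformly for bounded }\sigma.\tag{4.1}$$
Define
$$\Theta_k:=\frac{\Gamma-(s_k,\bar y)}{t_k},\qquad\Theta:=\{(\sigma,\eta)\mid(\zeta+A\sigma,\eta)\in T\}.$$
By (4.1), the outer limit of $\Theta_k$ lies in $\Theta$. Conversely, if $(\sigma,\eta)\in\Theta$, then (4.1) and Lemma 2.2(iii) give
$$\operatorname{dist}\big((s_k+t_k\sigma,\bar y+t_k\eta);\Gamma\big)=o(t_k).$$
Thus $\Theta_k\to\Theta$ in the Painlevé–Kuratowski sense.

Clearly $(A^*q,-r)\in\widehat N((0,\bar\eta);\Theta)$. A normal to a limit of closed sets is, along a subsequence, a limit of regular normals to those sets at convergent base points [20, Exercise 6.18(b)]. Regular normals to $\Theta_k$ at bounded points are regular normals to $\Gamma$ at points tending to $(\bar s,\bar y)$. Hence $(A^*q,-r)\in N((\bar s,\bar y);\Gamma)$. ∎

The hypotheses can often be checked from second derivatives.

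**Proposition 4.3** (tests for openness).

(i) *If the vectors $\nabla^2h(\bar s)(\sigma,\sigma)+A\sigma'$, with $\sigma\in\ker A$ and $\sigma'$ arbitrary, are dense in $\mathbb R^m$, then $h$ is tangentially open at $\bar s$.*

(ii) *If $\ker A^*=\mathbb R\eta$ with $\|\eta\|=1$, then openness and tangential openness at $\bar s$ are equivalent. They hold if $\nabla^2\langle\eta,h\rangle(\bar s)$ is indefinite on $\ker A$, and they fail if it is definite there.*

*Proof.* Assertion (i) follows by expanding $h(\bar s+t\sigma+\frac12t^2\sigma')$ to second order.

For (ii), choose $\mathcal C^2$ coordinates $(s',s'')$ centered at $\bar s$ in which
$$h-\bar z=s'+g(s',s'')\eta,\qquad s'\in\operatorname{rge}A.$$
Then $\nabla g(0)=0$, and the Hessian of $g(0,\cdot)$ at $0$ is the form in the statement. If $g(0,\cdot)$ takes both signs arbitrarily near $0$, then $h$ is open by continuity and the intermediate value theorem. Otherwise, say $g(0,\cdot)\ge0$ near $0$. Then $g(s',s'')\ge-\|s'\|$ near $0$, so $-\eta\notin T_h$. ∎

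For the converse results we describe what happens when tangential openness fails.

**Lemma 4.4** (a cone missed by the image). *Let $u_0$ be a unit vector with $Ju_0\ne0$, and suppose that $h$ is not tangentially open at $\bar s$. Then there is a basis $a_1,\dots,a_m$ of $\mathbb R^m$ with $\langle a_i,Ju_0\rangle\ne0$ for all $i$ and*
$$\max_i\langle a_i,h(s)-\bar z\rangle>0\quad\text{for all } s\text{ near }\bar s\text{ with }h(s)\ne\bar z.$$

*Proof.* The complement of $T_h$ is a nonempty open cone. So there is a basis for which $C:=\{\zeta\mid\langle a_i,\zeta\rangle\le0\text{ for all }i\}$ meets $T_h$ only at $0$. A small perturbation preserves this and ensures $\langle a_i,Ju_0\rangle\ne0$. If the conclusion failed along $s_k\to\bar s$, the normalized vectors $h(s_k)-\bar z$ would cluster at a unit vector of $C\cap T_h$. ∎

## 5. Full stability and strong regularity under SOQC

The second-order condition associated with (1.1) is
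$$\langle u,H_{\bar y}u\rangle+\langle q,Ju\rangle>0\quad\text{for all }u\ne0,\ q\in\partial^2\theta(\bar z,\bar y)(Ju).\tag{5.1}$$
It does not involve the parameterization. We first record its meaning; compare [1, 8, 17] for canonical perturbations. Call the KKT system *strongly regular* if the mapping
$$(b,v)\mapsto\{(x,y)\mid\nabla_xL(x,\bar w,y)=v,\ y\in\partial\theta(h(x,\bar w)+b)\}$$
has a single-valued Lipschitzian localization around $(0,\bar v,\bar x,\bar y)$.

**Proposition 5.1** (stability for all parameterizations). *Let $\bar y\in\Lambda$ satisfy SOQC. The following are equivalent:*

(a) *Condition* (5.1) *holds.*

(b) *$\bar x$ is fully stable for every parameterization.*

(c) *$\bar x$ is a local minimizer of $\mathcal P(\bar w,\bar v)$, and the KKT system is strongly regular.*

*They are also equivalent to full stability for any one parameterization for which* (1.1) *holds.*

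*Proof.* Adding $\varphi_0$ shifts the second-order subdifferential by the corresponding Hessian term. For any parameterization, the inclusion "$\subset$" in (1.1) and SOQC give (2.2). The same inclusion shows that (5.1) implies (2.3). When (1.1) holds, (2.3) is exactly (5.1). So Theorem 2.1 gives (a)$\Rightarrow$(b) and the last assertion.

The canonical parameterization has an open inner mapping. By Theorem 4.2, full stability for it is equivalent to (a), whence (b)$\Rightarrow$(a). It is also equivalent to (c), by Theorem 2.1(b) and Lemma 2.2(ii). ∎

We now answer the question posed in the introduction.

**Theorem 5.2** (characterizations of openness). *Fix $h$ and $\bar s$ with $J\ne0$. The following are equivalent:*

(a) *$h$ is open at $\bar s$.*

(b) *The chain rule* (1.1) *holds for every convex $\theta$ and every $\bar y\in\partial\theta(\bar z)$ satisfying SOQC.*

(c) *For every such $\theta$ and $\bar y$ and every $\varphi_0$, with $\bar v=\nabla_xL(\bar s,\bar y)$, full stability of $\bar x$ for the given parameterization is equivalent to the conditions of Proposition* 5.1.

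*The equivalence remains true if "open" is replaced by "tangentially open" in* (a) *and $\theta$ is restricted to convex PLQ functions in* (b) *and* (c).

*Proof.* In both versions, (a)$\Rightarrow$(b) is Theorem 4.2 and (b)$\Rightarrow$(c) is Proposition 5.1. It remains to disprove (c) when (a) fails. Fix a unit vector $u_0$ with $Ju_0\ne0$.

Suppose first that $h$ is not open. There are a compact neighborhood $U$ of $\bar s$ and points $z_k\to\bar z$ outside $h(U)$. Pass to a subsequence and form (3.3) with balls missing $h(U)$. Put
$$\varphi_0(x):=\tfrac\varepsilon2\|x-\bar x\|^2-\tfrac12\|J(x-\bar x)\|^2,\qquad0<\varepsilon<c\|Ju_0\|^2.$$
On $U$ we have $\varphi=\varphi_0+\frac12\|h-\bar z\|^2$. This function is $\mathcal C^2$, with $\nabla_x\varphi(\bar s)=0$ and $\nabla^2_{xx}\varphi(\bar s)=\varepsilon I$. So $\bar x$ is fully stable for $\bar v=0$. However, $q=(1-c)Ju_0$ belongs to $\partial^2\theta(\bar z,0)(Ju_0)$, and
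$$\langle u_0,H_0u_0\rangle+\langle q,Ju_0\rangle=\varepsilon-c\|Ju_0\|^2<0.$$
Thus (5.1) fails.

Suppose next that $h$ is not tangentially open. Take $a_i$ from Lemma 4.4, let $\Pi$ be the orthogonal projector onto $u_0^\perp$, and put
$$\theta(z):=\tfrac12\sum_i\langle a_i,z-\bar z\rangle_+^2,\qquad\varphi_0(x):=\tfrac12\|\Pi(x-\bar x)\|^2.$$
The gradient of $\theta$ is Lipschitzian, so SOQC holds at $\bar y=0$. Since $\theta$ vanishes on an open cone with vertex $\bar z$, we have $0\in\partial^2\theta(\bar z,0)(Ju_0)$. Also $H_0u_0=0$. Hence (5.1) fails.

To check full stability, put $g_i:=\langle a_i,h-\bar z\rangle$. Near $\bar s$, the sets $\{x\mid g_i(x,w)=0\}$ have measure zero because $J^*a_i\neq0$. Off these sets, some $g_i$ is positive by Lemma 4.4, and for that $i$,
$$\nabla^2_{xx}\varphi\succeq\Pi+\nabla_xg_i\nabla_xg_i^*+\sum_j(g_j)_+\nabla^2_{xx}g_j.$$
The last sum tends to $0$ as $s\to\bar s$, and each matrix $\Pi+J^*a_ia_i^*J$ is positive-definite. Since $\nabla_x\varphi$ is Lipschitzian in $(x,w)$, the functions $\varphi(\cdot,w)$ are strongly convex near $\bar x$, uniformly for $w$ near $\bar w$. These two properties give full stability for $\bar v=0$. ∎

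In the second construction, $\theta(\bar z+\cdot)$ has the form (1.3) with $Q$ positive-definite. Thus, up to this translation, tangential openness is exactly the hypothesis needed in [15, Theorem 4.2] when $J\neq0$.

The restriction $J\neq0$ cannot be dropped. If $J=0$, then SOQC forces $\partial^2\theta(\bar z,\bar y)(0)=\{0\}$, and (1.1) holds for every $h$ by Theorems 3.1 and 4.2.

For PLQ functions we can also characterize full stability with no openness assumption.

**Theorem 5.3** (full stability for fully amenable compositions). *Let $\theta$ be PLQ, and let $\bar y\in\Lambda$ satisfy SOQC. Then $\bar x$ is fully stable for the given parameterization if and only if*
$$\langle u,H_{\bar y}u\rangle+2\chi(Ju)>0\quad\text{for all }u\ne0\text{ and }\chi\in\mathcal X(h).\tag{5.2}$$

*Proof.* Assume (5.2). Condition (2.2) holds as in Proposition 5.1. To check (2.3), let $u\ne0$, and let $p=(p_x,p_w)$ belong to the set indexed by $\chi$ in Corollary 3.3.

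Taking $\sigma=0$ gives $\langle Ju,\eta\rangle\ge0$ for all $\eta\in\partial\chi(0)$. Since $\partial\chi(0)$ is the polar of the polyhedral cone $\operatorname{dom}\chi$, we get $-Ju\in\operatorname{dom}\chi$. Now take $\sigma=(-u,0)$ and $\eta\in\partial\chi(-Ju)$. Homogeneity gives
$$\langle p_x,u\rangle\ge\langle-Ju,\eta\rangle=2\chi(-Ju).$$
So (5.2), applied to $-u$, yields $\langle H_{\bar y}u+p_x,u\rangle>0$. This is (2.3).

Conversely, let $\bar x$ be fully stable, and let $\chi=\chi_{h(s_k),y_k}$ with $(s_k,y_k)\to(\bar s,\bar y)$. Put $J_k=\nabla_xh(s_k)$. For large $k$, the vector $y_k$ is the only multiplier at $s_k$ for the tilt $\nabla_xL(s_k,y_k)$. Hence USOGC and the chain rule for second subderivatives of fully amenable functions [20, Theorem 13.14] give
$$\langle u',\nabla^2_{xx}L(s_k,y_k)u'\rangle+2\chi(J_ku')\ge2\gamma\|u'\|^2\quad\text{for all }u'.$$
By (2.4) and Lemma 2.2(i), $\partial\chi(0)\cap\ker J^*=\{0\}$. This is Robinson's condition for the system $Ju\in\operatorname{dom}\chi$. So each solution $u$ of this system is a limit of vectors $u_k$ with $J_ku_k\in\operatorname{dom}\chi$. Since $\chi$ is continuous on its domain, passing to the limit proves (5.2). ∎

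## 6. Second-order growth without nondegeneracy

We now drop SOQC. Unless stated otherwise, $\theta$ is PLQ and BCQ holds, so $\Lambda$ is a nonempty polytope that need not be a singleton.

Choose a finite polyhedral fan $\mathcal F$ whose union is the tangent cone to $\operatorname{dom}\theta$ at $\bar z$ and such that, for each $C\in\mathcal F$,
$$\theta(\bar z+\zeta)=\theta(\bar z)+d\theta(\bar z)(\zeta)+\tfrac12Q_C(\zeta)\quad\text{for small }\zeta\in C.\tag{6.1}$$
Here $d\theta(\bar z)$ is linear on $C$, and $Q_C$ is a quadratic form on $\operatorname{span}C$. The function $d\theta(\bar z)$ is the support function of $\partial\theta(\bar z)$. So for $y\in\partial\theta(\bar z)$, the critical cone
$$K_y:=\{\zeta\mid d\theta(\bar z)(\zeta)=\langle y,\zeta\rangle\}=N(y;\partial\theta(\bar z))$$
is a union of cones of $\mathcal F$. The function $\chi_{\bar z,y}$ equals $\frac12Q_C$ on each of these cones and $\infty$ outside $K_y$.

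**Definition 6.1** (strong second-order condition). *SSOC holds if*
$$\langle u,H_yu\rangle+Q_C(Ju)>0\tag{6.2}$$
*for all $y\in\Lambda$, all $C\in\mathcal F$ with $C\subset K_y$, and all $u\ne0$ with $Ju\in\operatorname{span}C$.*

Assertion (i) below follows Rockafellar's idea of hidden convexity [19]. For nonlinear programs it is classical [3, 9]. The new content is in (ii) and in Theorem 6.3.

**Theorem 6.2** (uniform growth under tangential openness). *Let $\theta$ be PLQ, let BCQ hold, and let $\bar v\in\partial_x\varphi(\bar s)$.*

(i) *SSOC implies USOGC for every parameterization.*

(ii) *If $h$ is tangentially open at $\bar s$, then USOGC for the given parameterization implies SSOC.*

*Proof.* To prove (i), fix $\bar y\in\Lambda$ and abbreviate $K=K_{\bar y}$, $H=H_{\bar y}$, $\chi=\chi_{\bar z,\bar y}$. By SSOC and Finsler's lemma, there are $\mu,r>0$ such that
$$(u,\zeta)\mapsto\tfrac12\langle u,(H-\mu I)u\rangle+\chi(\zeta)+\tfrac r2\|\zeta-Ju\|^2$$
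is convex on $\mathbb R^n\times C$ for each $C\in\mathcal F$ with $C\subset K$. This function differs from a convex one by a quadratic, so its derivative along any segment in $\mathbb R^n\times K$ can only jump upward. It is therefore convex.

Write its subgradient inequality at $(0,z-\bar z)$ and use (2.4) and (6.1). We obtain
$$\theta(z')-\theta(z)-\langle y,z'-z\rangle+\tfrac r2\|z'-z-Ju\|^2\ge\tfrac\mu2\|u\|^2-\tfrac12\langle u,Hu\rangle\tag{6.3}$$
for all $u$, all $(z,y)\in\Omega$ near $(\bar z,\bar y)$, and all $z'\in\bar z+K$ near $\bar z$.

For small $u$, inequality (6.3) extends to all $z'\in\operatorname{dom}\theta$ near $\bar z$. To see this, replace $z'$ by its projection onto $\bar z+K$, at distance $\delta$. Polyhedrality gives
$$d\theta(\bar z)(z'-\bar z)-\langle\bar y,z'-\bar z\rangle\ge c_0\delta$$
with a fixed $c_0>0$, and this expression vanishes at the projection. By (6.1), all other terms on the left of (6.3) change by at most a constant times
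$$\big(\|z'-\bar z\|+\|z-\bar z\|+\|y-\bar y\|+\|u\|\big)\delta.$$
So the replacement does not increase the left side.

Now consider any parameterization, with its data denoted by the same letters. Let $v=\nabla_xL(x,w,y)$, where $y\in\partial\theta(z)$ and $z=h(x,w)$. Put $u=x'-x$ and $z'=h(x',w)$. Then
$$\begin{aligned}\varphi(x',w)-\varphi(x,w)-\langle v,u\rangle={}&\big[L(x',w,y)-L(x,w,y)-\langle v,u\rangle\big]\\&+\big[\theta(z')-\theta(z)-\langle y,z'-z\rangle\big].\end{aligned}$$
As $(x',x,w,y)\to(\bar x,\bar x,\bar w,\bar y)$, the first bracket is $\frac12\langle u,Hu\rangle+o(\|u\|^2)$, and $z'-z-Ju=o(\|u\|)$. By (6.3), the sum is at least $\frac\mu4\|u\|^2$ near that point.

Finitely many of the resulting neighborhoods of points $\bar y$ cover $\Lambda$. By BCQ, they contain all multipliers for $(x,w,v)$ near $(\bar x,\bar w,\bar v)$. This proves USOGC.

To prove (ii), we first reduce to vertices of $\Lambda$. If $y$ is a convex combination of vertices $y_j$ with positive weights, then $K_y=\bigcap_jK_{y_j}$. Since $H_y$ is affine in $y$, it suffices to verify (6.2) at a vertex $y$. We may also assume that $C$ is a maximal cone in $K_y$, so that $S:=\operatorname{span}C=\operatorname{span}K_y$.

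The subspace $S^\perp$ is the lineality space of the tangent cone to the polyhedron $\partial\theta(\bar z)$ at $y$. If $\eta\in S^\perp\cap\ker J^*$, then $y\pm t\eta\in\Lambda$ for small $t$, which forces $\eta=0$. Thus
$$S+\operatorname{rge}J=\mathbb R^m.\tag{6.4}$$

Choose $\zeta\in\operatorname{ri}C$. By tangential openness, there are $s_k=(x_k,w_k)\to\bar s$ and $t_k\downarrow0$ with $(h(s_k)-\bar z)/t_k\to\zeta$. The $S^\perp$-component of $h(s_k)-\bar z$ is $o(t_k)$. By (6.4) and the Lyusternik–Graves theorem, changing $x_k$ by $o(t_k)$ makes this component zero. After the change,
$$\zeta_k:=h(s_k)-\bar z\in\operatorname{ri}C\quad\text{for large }k.$$

Represent $Q_C$ on $S$ by a symmetric matrix $Q$. Put
$$y_k=y+Q\zeta_k,\qquad v_k=\nabla_xL(s_k,y_k),\qquad J_k=\nabla_xh(s_k).$$
By (2.4), $y_k\in\partial\theta(h(s_k))$ for large $k$. Hence $v_k\in\partial_x\varphi(s_k)$, and $v_k\to\bar v$.

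By (6.4), the set $M_k:=\{x\mid h(x,w_k)-\bar z\in S\}$ is a $\mathcal C^2$ manifold near $x_k$, with tangent space $J_k^{-1}(S)$. On $M_k$ near $x_k$, the function $\varphi(\cdot,w_k)$ agrees up to a constant with
$$f_k(x):=L(x,w_k,y)+\tfrac12\big\langle h(x,w_k)-\bar z,\ Q(h(x,w_k)-\bar z)\big\rangle.$$
Since $\nabla f_k(x_k)=v_k$, applying USOGC along curves in $M_k$ gives
$$\langle u,\nabla^2_{xx}L(s_k,y_k)u\rangle+\langle J_ku,QJ_ku\rangle\ge2\gamma\|u\|^2\quad\text{for all }u\in J_k^{-1}(S).$$
Finally, $J_k^{-1}(S)\to J^{-1}(S)$ by (6.4). Passing to the limit yields (6.2). ∎

The hypothesis in (ii) is already sharp for minimax problems.

**Theorem 6.3** (necessity of tangential openness). *Suppose that $J\ne0$ and $h$ is not tangentially open at $\bar s$. Then there are a finite convex piecewise linear $\theta$ and a quadratic $\varphi_0$ such that, for $\bar v=0$, USOGC holds for the given parameterization while SSOC fails.*

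*Proof.* Take $u_0$ and $a_i$ as in Lemma 4.4, and let $\Pi$ be the orthogonal projector onto $u_0^\perp$. For $\rho>0$ put
$$\theta'(z):=\max_i\langle a_i,z-\bar z\rangle,\qquad\theta:=\max\{0,\theta'\},\qquad\varphi_0(x):=\tfrac\rho2\|\Pi(x-\bar x)\|^2.$$
For $\theta$, the vector $0$ is a multiplier, $K_0$ has nonempty interior, and $H_0u_0=0$. So SSOC fails.

By Lemma 4.4, $\theta\circ h=\theta'\circ h$ near $\bar s$. By Theorem 6.2(i), it therefore suffices to verify SSOC for $\theta'$.

A multiplier for $\theta'$ is a convex combination $y=\sum\lambda_ia_i$ with $J^*y=0$. If $Ju\in\operatorname{span}K_y$, the numbers $\langle a_i,Ju\rangle$ with $\lambda_i>0$ coincide, and their common value is $\langle y,Ju\rangle=0$. So $u$ lies in one of the hyperplanes $(J^*a_i)^\perp$. None of these contains $u_0$, so $\Pi$ is positive-definite on each. Since the multipliers are bounded, $H_y=\rho\Pi+\nabla_{xx}^2\langle y,h\rangle(\bar s)$ is positive-definite on each for all large $\rho$. This is SSOC for $\theta'$. ∎

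**Corollary 6.4** (tilt stability in degenerate nonlinear programs). *Let $\bar x$ be a KKT point of a nonlinear program with $\mathcal C^2$ data that satisfies the Mangasarian–Fromovitz condition. Suppose that the mapping $h$ formed by the equality and active inequality constraints is tangentially open at $\bar x$. Then $\bar x$ is tilt-stable if and only if, for every multiplier $y$, the matrix $H_y$ is positive-definite on*
$$\{u\mid\langle\nabla h_i(\bar x),u\rangle=0\ \text{ for all equalities and all inequalities with }y_i>0\}.$$

*Proof.* Apply Theorems 2.1 and 6.2 with $d=0$ and $\theta$ the indicator of $\mathbb R^l_-\times\{0\}^{m-l}$. Here $Q_C=0$, and the displayed subspace is $J^{-1}(\operatorname{span}K_y)$. ∎

For instance, by Proposition 4.3 the corollary applies at the origin of $\mathbb R^4$ to the constraints $x_1\pm x_2x_3\le0$. These satisfy neither the constant rank condition nor 2-regularity in the direction $e_4$.

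Theorem 6.2 also shows that a single scalar parameter can test all parameterizations. Fix a smooth curve $b\colon\mathbb R\to\mathbb R^m$ with $b(0)=0$ whose directions $b(w)/\|b(w)\|$ cluster at every unit vector as $w\to0$. Then $h(x)+b(w)$ is always tangentially open. For PLQ $\theta$ under BCQ, USOGC along this one curve is therefore equivalent to USOGC for every parameterization.

We close by showing that this section does not extend to all convex outer functions.

*Example* 6.5 (openness without SOQC or PLQ structure). Let $m=2$, and take $\beta$ and $c$ as in (3.3). Let $\vartheta(t)=t^2/2$ for $|t|\le2$ and $\vartheta(t)=2|t|-2$ otherwise. For $k\ge4$ put $\rho_k=8^{-k}$, $z_k=(1/k,\rho_k)$, and $\nu_k=(1/k,1)$. Define
$$\theta(z):=\tfrac12\|z\|^2+\sum_{k\ge4}\rho_k^2\Big[\beta\Big(\frac{z-z_k}{\rho_k}\Big)+8k^2\vartheta\Big(\frac{\langle\nu_k,z-z_k\rangle}{\rho_k}\Big)\Big].$$
This function is convex and $\mathcal C^1$, so BCQ holds and multipliers are unique. Take the homeomorphism $h(x)=(x_1,x_2^3)$ and
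$$\varphi_0(x)=x_2^2-\tfrac12\big(1-\tfrac c2\big)x_1^2.$$

We claim that the origin is tilt-stable for $\bar v=\nabla\varphi(0)$. Replace $\theta$ by a partial sum, which has a Lipschitzian gradient, and estimate the Hessian form of $\varphi$ almost everywhere near $0$. The term involving $\nabla^2h$ is at least $-\frac12u_2^2$, uniformly over the partial sums.

If $h(x)$ lies in none of the balls $\mathbb B_{\rho_k}(z_k)$ present in the sum, the form is at least $\frac c2u_1^2+u_2^2$. If $h(x)$ lies in the $k$th ball, then $x_2^4\le4\cdot16^{-k}$, and $\nabla^2\theta$ contributes at least
$$8k^2(u_1/k+3x_2^2u_2)^2\ge4u_1^2-\tfrac12u_2^2.$$
The form is then at least $3u_1^2+u_2^2$. Passing to the limit shows that $\varphi$ is strongly convex near $0$, which proves the claim.

Now perturb $h$ to $(x_1,\,x_2^3+w_1x_1+w_2)$ and take $w^k=(-1/k,\,k^{-2}+\rho_k)$. The axis $x_2=0$ is mapped onto the line through $z_k$ orthogonal to $\nu_k$. For $j\neq k$ we have
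$$\langle\nu_j,z_k-z_j\rangle=\tfrac1j\big(\tfrac1k-\tfrac1j\big)+\rho_k-\rho_j.$$
This is less than $-2\rho_j$ for $j<k$ and greater than $2\rho_j+\rho_k/2$ for $j>k$. So all summands with $j\ne k$ are affine on a common neighborhood of $z_k$. The second $x_1$-derivative of the perturbed objective at $(1/k,0)$ is therefore
$$-\big(1-\tfrac c2\big)+(1-c)(1+k^{-2}),$$
which is negative for large $k$. The gradients at these points tend to $\bar v$, so USOGC fails for this parameterization.

*Remark* 6.6 (open questions). We have not characterized the inner mappings for which tilt stability implies uniform growth under all parameterizations, for every convex $\theta$ satisfying only BCQ. Example 6.5 shows that openness is insufficient, and it suggests a condition on the image of $(x,u)\mapsto(h(x),\nabla h(x)u)$. It would also be useful to find the analogue of tangential openness for outer functions on second-order and semidefinite cones.
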